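# What Manifold Deflation Computes: Nonlocal Limits of a Local Spectral Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold deflation, proposed by Ting and Jordan, builds an embedding one coordinate at a time by penalizing derivatives along the gradients of earlier coordinates. It is meant to turn a differential operator in $m$ variables into one in $m-1$ variables. For a first coordinate with nondegenerate critical points, we show that the first step does so exactly when, at every extremum, each Hessian eigenvalue is smaller in size than the sum of the others. No surface meets this condition. Our main theorem determines what happens on surfaces instead. As the penalty $\lambda$ grows, the deflated operator divided by $\sqrt\lambda$ converges spectrally to an explicit nonlocal operator, a sum of half-Laplacians on the space of gradient lines. This gives an exact criterion for the embedding to collapse onto finitely many segments, and the flat disc meets it. It also gives a sharp threshold $\lambda\asymp\varepsilon^{-4}$ beyond which the method returns noise of size $\varepsilon$. Finally, we show that trimming the extremes of the first coordinate yields global orthogonal coordinates on a class of curved surfaces with any number of holes.

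## 1 Introduction

Spectral methods such as Laplacian Eigenmaps [3] are a standard way to give low-dimensional coordinates to data near a manifold. Their best-known weakness is that successive eigenvectors may describe the same direction, so that even a long rectangle is embedded as a curve [14, 15]. Ting and Jordan [21] proposed a geometric remedy, *manifold deflation*. Once a coordinate $\phi$ is found, the next one is required to be constant along the gradient lines of $\phi$. In practice the requirement is imposed by a penalty of strength $\lambda$.

The method rests on the principle that this constraint removes one variable and leaves a differential equation in the others. Ting and Jordan verify the principle on a box, where variables separate, and observe good embeddings of curved surfaces and surfaces with holes. Their theory concerns the estimation of the gradient field. It leaves open which embedding the method produces.

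We answer this question for surfaces, in the limit of a strong penalty. On a surface the algorithm has a single deflation step, so this describes its whole output. The box turns out to be misleading, because there $\phi$ is extremal on entire faces. Typically the extrema are points at which gradient lines crowd together, and these points decide the outcome.

We first give a criterion, in every dimension, for the hard constraint to remove exactly one variable (Theorem 1). On a surface it leaves only constants. The penalized problem nevertheless has a limit, which is a one-dimensional but *nonlocal* eigenproblem (Theorem 2). The limit explains the polar coordinates that Ting and Jordan observed on the sphere, and it identifies when the method collapses the manifold or selects noise. We then show that the scaling of the vector field matters (Theorem 4), and give a modification with an embedding guarantee (Theorem 6).

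### 1.1 Related work

Repeated eigendirections were isolated in [14, 15]. Other remedies select eigenvectors or require each coordinate to be unpredictable from the earlier ones [5, 8, 12]. Deflation grew out of the description of local spectral methods by differential operators [20]. We know of no published determination of its strong-penalty limit outside separable examples.

Large penalties are classically treated by monotone convergence of forms [18]. Sobolev first integrals also govern eigenvalue problems with large drift [4, 9]. In strongly anisotropic diffusion [10] and in averaging theory [13], the usual limit is a differential operator on a space of orbits. Theorem 2 concerns a case where nonconstant Sobolev first integrals do not exist.

The gradient lines of eigenfunctions, and the cusps they form at extrema, are studied in the theory of Neumann domains [1, 2]. The representation of a nonlocal energy as the trace of a local one is classical [7, 11, 17]. Our contribution is to show that the penalty turns each cusp into such an extension domain, and that these domains account for the whole limit.

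## 2 Preliminaries

Let $\mathcal M$ be a compact connected smooth Riemannian manifold of dimension $m\ge2$, with smooth and possibly empty boundary. We work at the population level, with uniform sampling and Laplacian Eigenmaps as the base method. The first coordinate $\phi$ is thus a nonconstant Neumann eigenfunction, $-\Delta\phi=\mu\phi$. Unmarked norms are those of $L^2(\mathcal M)$. Throughout we assume:

**(A1)** The Hessian of $\phi$ is nonsingular at every zero of $\nabla\phi$, including those on the boundary.

On closed manifolds this holds for generic metrics [22].

The field $\nabla\phi$ is tangent to the boundary, so it has a flow $\Theta_t$. We call its nonconstant orbits *lines*. Each line joins two critical points. A critical point is an *extremum* if its Hessian is definite and a *saddle* otherwise. Its *rates* $a_1\le\dots\le a_m$ are the absolute values of the Hessian eigenvalues. The *basin* of an extremum is the union of the lines ending there. Almost every point lies on a line joining a minimum to a maximum.

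We use a theorem of Hartman [16]. *Near a hyperbolic zero of a smooth vector field that is a sink or a source, or near any hyperbolic zero in dimension two, the flow is conjugate to its linearization by a $C^1$ diffeomorphism tangent to the identity.* It gives *linear charts*, in which the flow is diagonal and the metric is continuous and Euclidean at the origin. At boundary points we first extend the metric and $\phi$ smoothly.

**Fans.** Let $m=2$. At an extremum put $\kappa=a_2/a_1$. In a linear chart the lines are the curves $(xe^{-t},ye^{-\kappa t})$. If $\kappa>1$, we call the $x$-axis *slow* and the $y$-axis *fast*. A boundary through such an extremum is either the fast axis or a graph $y=c_\pm|x|^\kappa$. Subtracting this graph from $y$ gives another linear chart, in which the boundary is the slow axis.

We group the interior lines ending at an extremum into *fans*, and label the lines of a fan $A$ by $c\in I_A$:

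| Extremum | Fans | Label $c$ | Range $I_A$ |
|---|---|---|---|
| $\kappa>1$, interior | two: $\pm x>0$ | $y/\lvert x\rvert^\kappa$ | $\mathbb R$ |
| $\kappa>1$, boundary slow | two: $\pm x>0$ | $y/\lvert x\rvert^\kappa$ | $(0,\infty)$ |
| $\kappa>1$, boundary fast | one | $y/\lvert x\rvert^\kappa$ | $\mathbb R$ |
| $\kappa=1$ | one | polar angle | $\mathbb R/2\pi\mathbb Z$ or $(0,\pi)$ |

A line $L$ is a *separatrix* at its end $p$ if $p$ is a saddle, or if $L$ reaches an extremum $p$ along the fast axis. It is then tangent to an eigenvector of the Hessian, and we write $\alpha(L,p)$ for the rate of the *other* eigenvector. A *connection* is a line that is a separatrix at both ends. The main theorem also assumes:

**(A2)** There are numbers $t_p>0$ such that $t_p\,\alpha(L,p)=t_q\,\alpha(L,q)$ for every connection $L$ with ends $p,q$.

This holds with $t_p=1/\alpha(L,p)$ if the connections at each critical point share an axis. In particular, it holds if there are no saddles, or if all connections lie in the boundary. Interior connections are exceptional. As in [19], they are destroyed by a small perturbation $\phi'$ of $\phi$, supported in the interior away from zeros and critical points. Such a $\phi'$ is an eigenfunction once the metric is multiplied by $-\Delta\phi'/(\mu\phi')$.

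### 2.1 Problems

Let $V=\nabla\phi/|\nabla\phi|$, the unit-speed scaling used in the synthetic experiments of [21]. Let $\mathcal H\subset L^2(\mathcal M)$ be the space of flow-invariant functions. The *hard* problem minimizes $\|\nabla f\|^2$ over functions of mean zero and norm one in
$$\mathcal F=\{f\in H^1(\mathcal M):Vf=0\}=\mathcal H\cap H^1(\mathcal M).$$
The *soft* problem is the eigenproblem of
$$Q_\lambda(f)=\|\nabla f\|^2+\lambda\|Vf\|^2,\qquad f\in H^1(\mathcal M).\tag{1}$$
Write $0=\nu_0<\nu_1(\lambda)\le\nu_2(\lambda)\le\cdots$ for its eigenvalues. The *second coordinate* $\psi_\lambda$ is a normalized eigenfunction for $\nu_1(\lambda)$.

By Rellich's theorem and the min–max principle, $\nu_k(\lambda)$ increases to the corresponding eigenvalue of $\|\nabla f\|^2$ on $\mathcal F$, and to infinity if $\dim\mathcal F\le k$. When the limit is finite, eigenfunctions converge in $H^1$ along subsequences. We refer to these facts as *monotone convergence*. Two questions remain: how large is $\mathcal F$, and what does $\psi_\lambda$ converge to when $\mathcal F$ is trivial?

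## 3 Limits of the Deflated Operator

Longer proofs are given in Appendix A.

### 3.1 Hard constraints

Call an extremum *balanced* if $a_m<a_1+\dots+a_{m-1}$.

**Theorem 1 (When deflation removes exactly one variable).**

1. *If every extremum is balanced, then $\mathcal F$ is dense in $\mathcal H$. Near almost every point, $m-1$ members of $\mathcal F$ complete $\phi$ to a coordinate system. In these $m-1$ variables, the hard problem is that of a second-order elliptic operator.*
2. *If an extremum is not balanced, then any $m-1$ members of $\mathcal F$ have linearly dependent gradients almost everywhere in its basin. Hard deflation therefore cannot produce an immersion.*
3. *If $m=2$, then $\mathcal F$ contains only constants.*

For the lowest eigenfunction of the unit ball in $\mathbb R^m$, the rates are $1$, with multiplicity $m-1$, and $\mu-m+1$. Here $\mu\approx4.33$ for $m=3$, while a linear test function gives $\mu<m+2$ for all $m$. So the extrema are balanced exactly when $m\ge4$.

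### 3.2 Soft constraints on surfaces

From now on $m=2$. Put $K=\sqrt{1+\lambda}$ and $E_K=Q_\lambda/K$.

In a fan, use coordinates $(r,c)$, where $r=|x|$ if $\kappa>1$ and $r$ is the polar radius if $\kappa=1$. The vector $\partial_r$ is parallel to $V$. The frame $(\partial_r,r^{-\kappa}\partial_c)$ becomes orthonormal as $r\to0$, uniformly for $c$ in a bounded interval $J$. The contribution to $E_K(f)$ of the *tip* $\{r<r_0,\ c\in J\}$ is therefore
$$(1+o(1))\iint\big(Kr^{\kappa}f_r^2+K^{-1}r^{-\kappa}f_c^2\big)\,dr\,dc=(1+o(1))\iint_{J\times(0,\infty)}\big(f_z^2+f_c^2\big)\,dz\,dc,\tag{2}$$
where $z=K^{-1}\int_r^{r_0}t^{-\kappa}dt$. The error tends to zero with $r_0$, uniformly in $f$ and $K$. The variable $z$ is unbounded because $\kappa\ge1$.

A function that is constant along lines must thus pay, at each tip, the energy of a harmonic extension. Define
$$\mathcal D_I(u)=\inf\Big\{\iint_{I\times(0,\infty)}|\nabla U|^2:\ U\in H^1_{\rm loc}(I\times[0,\infty)),\ U(\cdot,0)=u\Big\}.$$
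Douglas's formula gives
$$\mathcal D_{\mathbb R}(u)=\frac1{2\pi}\iint\frac{(u(c)-u(c'))^2}{|c-c'|^2}\,dc\,dc'.\tag{3}$$
This is the form of the half-Laplacian $(-\partial_c^2)^{1/2}$. On the circle the denominator is $|e^{ic}-e^{ic'}|^2$. On $(0,\infty)$ and $(0,\pi)$, the energy is half that of the even reflection of $u$.

A function $u\in\mathcal H$ restricts on each fan $A$ to a function $u_A$ of the label. Set
$$\mathcal E(u)=\sum_{A}\mathcal D_{I_A}(u_A),\tag{4}$$
where the sum runs over the fans of all maxima and minima.

**Theorem 2 (Nonlocal limit of manifold deflation).** *Let $m=2$ and assume (A1) and (A2). Then $\mathcal E$ is a closed, densely defined form on $\mathcal H$ with discrete spectrum $0=\sigma_0\le\sigma_1\le\cdots$, and for every $k$,*
$$\lim_{\lambda\to\infty}\frac{\nu_k(\lambda)}{\sqrt\lambda}=\sigma_k.$$
*Every sequence $\lambda_n\to\infty$ has a subsequence along which orthonormal eigenfunctions of $Q_{\lambda_n}$ converge in $L^2(\mathcal M)$ to corresponding orthonormal eigenfunctions of $\mathcal E$.*

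Every limit of $\psi_\lambda$ is thus nonconstant but constant along lines. In this sense deflation removes the repeated eigendirection for any aspect ratio and topology. However, the reduced operator is not a differential operator, since (3) couples any two lines of a fan.

Equation (2) suggests the theorem. The work in the proof is to control the separatrices, where mass could concentrate or extra energy could appear.

Let $N$ be the number of components of the interior of $\mathcal M$ after the connections and critical points are removed.

**Corollary 3 (Collapse criterion).** *Under the assumptions of Theorem 2, $\sigma_k=0$ if and only if $k<N$. If $N=1$, then $\nu_1(\lambda)\sim\sigma_1\sqrt\lambda$, and the essential range of every limit of $\psi_\lambda$ is a nondegenerate interval. If $N\ge2$, every limit of $\psi_\lambda$ takes at most $N$ values.*

### 3.3 Example: the sphere and the disc

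On the unit sphere, let $\phi=\cos\vartheta$, with colatitude $\vartheta$ and longitude $c$. Both poles have $\kappa=1$, so $\mathcal E=2\mathcal D_{\mathbb R/2\pi\mathbb Z}$. Its eigenfunctions are $\cos kc$ and $\sin kc$, with eigenvalue $k$. The second coordinate therefore tends to a function of longitude, as observed in [21]. As a check, $(\sin\vartheta)^{k/K}\cos kc$ is an exact eigenfunction of (1), with eigenvalue $kK+k^2$.

On the flat unit disc, $\phi=J_1(jr)\cos\vartheta$ in polar coordinates, where $j\approx1.841$ is the first zero of $J_1'$. The only critical points are $(\pm1,0)$. The normal and tangential rates there have ratio $j^2-1>1$. The horizontal diameter is thus the fast axis at both ends, so it is a connection and $N=2$. Up to sign,
$$\psi_\lambda\longrightarrow\pi^{-1/2}\operatorname{sign}(\sin\vartheta)\quad\text{in }L^2.$$
In the limit, deflation maps the flat disc onto two parallel segments.

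### 3.4 Scaling of the vector field

With unit speed, collapse requires a coincidence such as the symmetry of the disc. The formal definition in [21] uses $\nabla\phi$ in place of $V$. This gives the same hard constraint, but now no coincidence is needed.

**Theorem 4 (Collapse for the unscaled gradient).** *Suppose $\phi$ has exactly two critical points $e,e'$, with ratios $\kappa>\kappa'$, and that $e$ has two fans. Replace $V$ by $\nabla\phi$ in (1). Then, up to sign, $\psi_\lambda$ converges in $L^2$ to the normalized mean-zero function that is constant on each fan of $e$.*

### 3.5 Noise

Model noise by the product $\mathcal M\times B_\varepsilon$, where $B_\varepsilon$ is a Euclidean ball of radius $\varepsilon$ with first nonzero Neumann eigenvalue $\beta/\varepsilon^2$. For planar $\mathcal M$, this is uniform noise normal to the plane, as in the box example of [21]. Keep $\phi$ as the first coordinate.

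**Corollary 5 (Noise threshold).** *For all small $\varepsilon$ there is a finite $\lambda_*(\varepsilon)$ with the following property. The second coordinate ignores the noise if $\lambda<\lambda_*$, and depends only on the noise if $\lambda>\lambda_*$. If (A2) holds and $N=1$, then $\lambda_*\sim(\beta/\sigma_1)^2\varepsilon^{-4}$ as $\varepsilon\to0$.*

*Proof.* Variables separate, so the lowest nonzero eigenvalue is $\min(\nu_1(\lambda),\beta/\varepsilon^2)$. The function $\nu_1$ is a minimum of nondecreasing affine functions, and is unbounded by Theorem 1. Hence it is continuous and strictly increasing. Solve $\nu_1(\lambda_*)=\beta/\varepsilon^2$ and apply Theorem 2. ∎

### 3.6 Holes and the trimmed embedding

All these effects come from the extrema. This suggests discarding the points with the most extreme first coordinate before deflating. For regular values $h_-<h_+$, let $\mathcal M'=\{h_-\le\phi\le h_+\}$, and take all integrals over $\mathcal M'$.

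**Theorem 6 (Trimmed deflation gives a global chart).** *Suppose $\mathcal M'$ is connected, has genus zero and contains no extremum. Suppose the level sets $\{\phi=h_\pm\}$ are single arcs in the same component of $\partial\mathcal M'$, and call the other components holes. Then:*

1. *The hard problem on $\mathcal M'$ has a solution $\psi$, unique up to sign. For either scaling of the field, $\psi_\lambda\to\psi$ in $H^1$ up to sign.*
2. *The map $(\phi,\psi)$ is a homeomorphism from the interior of $\mathcal M'$ onto an open rectangle with one slit, parallel to the $\phi$-axis, removed for each hole.*
3. *Off finitely many lines, this map is a smooth diffeomorphism with orthogonal coordinate gradients.*

For example, suppose $\mathcal M$ has genus zero and $\phi$ has just two extrema, both on one boundary component. Then arbitrarily little trimming suffices. After trimming, $\nu_1$ is bounded, so small noise is ignored for every $\lambda$.

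## 4 Conclusions

On a surface, strongly penalized deflation does reduce the problem to one dimension. The reduced operator is nonlocal, and its energy comes entirely from the extrema of the first coordinate. The results favor scaling the field to unit speed, keeping $\lambda$ below the noise threshold, and trimming the extremes.

Our statements are asymptotic in $\lambda$ and do not conflict with the good embeddings reported in [21] at moderate penalties. We have not treated finite samples or the failure of (A2). For $m\ge3$, the limit remains open when $\mathcal F$ contains only constants.

## A Proofs

### A.1 Hard constraints

*Proof of Theorem 1.* In a linear chart at an extremum, the flow toward it is $\Lambda_t=\operatorname{diag}(e^{-a_it})$. Let $B$ be the part of a small ball that lies in $\mathcal M$. For invariant $f$ and measurable $S\subset B$, a change of variables gives
$$\int_{\Lambda_tS}|\partial_if|^2dx=e^{(2a_i-a_1-\dots-a_m)t}\int_S|\partial_if|^2dx.\tag{5}$$
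The $C^1$ chart changes Dirichlet energies only by bounded factors.

Suppose the extremum is not balanced and $f\in\mathcal F$. Take $i=m$ and $S=B$. As $t\to\infty$, the left side of (5) tends to zero, while the exponential is at least one. So $\partial_mf=0$ on $B$. Thus $df$ annihilates both $\partial_m$ and the flow direction, which are independent off the $x_m$-axis. The differentials of members of $\mathcal F$ therefore lie in a space of dimension $m-2$. Invariance extends this to the basin, proving part 2.

If $m=2$, no extremum is balanced and the basins have full measure. So $df=0$, proving part 3.

Now suppose all extrema are balanced. Let $D$ be a small disc in a level set, all of whose lines join the same minimum and maximum. Extend $w\in C_c^\infty(D)$ along lines, and by zero elsewhere. The extension is bounded, and is smooth except at the two extrema. By (5), its energies on the shells $\Lambda_j(B\setminus\Lambda_1B)$ decay geometrically. Points are removable for bounded $H^1$ functions, so the extension lies in $\mathcal F$.

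Its energy is $\int_D\nabla w^TG\,\nabla w$, where the positive definite matrix $G$ is a uniformly convergent integral along lines. The tubes over such discs cover almost all of $\mathcal M$. An element of $\mathcal H$ orthogonal to all these extensions vanishes on every tube, which gives density. Taking for $w$ cut-off coordinate functions on $D$ completes part 1. ∎

### A.2 Compactness and the lower bound

From here on $m=2$, and constants do not depend on $K$. The *skeleton* consists of the critical points, the separatrices and the boundary lines. There are finitely many of each. A *section* is a unit-speed level arc $\Sigma:[0,s_0]\to\mathcal M$ without critical points.

Let $B$ be the region swept in bounded time by a section, or by another compact $C^1$ transversal meeting each line at most once. Let $f_\Sigma$ be the invariant extension of the trace of $f$. Integrating along lines gives
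$$\|f-f_\Sigma\|^2_{L^2(B)}\le C\|Vf\|^2\le C\,E_K(f)/K.\tag{6}$$

Write $T(s,h)$ for the time at which the line from $\Sigma(s)$ reaches the level $\phi=h$.

**Lemma 7 (Bounded delay).** *Fix a section and $R\ge1$. After decreasing $s_0$, all lines through $\Sigma((0,s_0])$ lie in one fan of a maximum $e$. Moreover, $|T(s,h)-T(s',h)|\le C$ for all $h<\phi(e)$ whenever $1/R\le s'/s\le R$.*

*Proof.* We use induction on the number of critical values above $\Sigma$. Let $p$ be the upper end of the line through $\Sigma(0)$. After a fixed time, the section is a $C^1$ transversal in a small linear chart at $p$. Write $\mathbf x(t,s)=(x,y)$ for $\Theta_t\Sigma(s)$ in this chart. While the lines are in the chart, it suffices to show
$$\phi(\mathbf x(t+C,s'))\ge\phi(\mathbf x(t,s)).\tag{7}$$

Suppose $p$ is a maximum. If the line through $\Sigma(0)$ is a separatrix at $p$, then $|\mathbf x|\asymp se^{-a_1t}+e^{-a_2t}$. Otherwise $|\mathbf x|\asymp e^{-a_1t}$. In both cases the lines with small $s>0$ lie in one fan. Since $\phi(p)-\phi\asymp|\mathbf x|^2$, inequality (7) holds for large $C$.

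Suppose $p$ is a saddle, with expanding rate $a$ and contracting rate $b$. Then $|x|\asymp se^{at}$, $|y|\asymp e^{-bt}$, and
$$\phi-\phi(p)=\tfrac12(ax^2-by^2)+o(|\mathbf x|^2).$$
For large $C$, the point $(x',y')=\mathbf x(t+C,s')$ satisfies $|x'|\ge2|x|$ and $|y'|\le|y|/2$. The two sides of (7) then differ by at least $\frac38(ax'^2+by^2)-o(x'^2+y^2)$, which is positive in a small chart.

Choose a section $\Sigma'$ starting on the adjacent outgoing separatrix. Take it so close to $p$ that both points remain in the chart until $\mathbf x(t,s)$ reaches it. The lines cross $\Sigma'$ at arclength $\asymp s^{b/a}$. The induction hypothesis for $\Sigma'$, with a larger $R$, finishes the proof. ∎

**Lemma 8 (No concentration on lines).** *Suppose $\|f\|\le1$ and $E_K(f)\le C_0$. For each compact piece of a line, the integral of $f^2$ over its $\eta$-neighborhood is at most $C(\eta^{1/2}+K^{-1})$.*

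*Proof.* Take a section starting on the line, on either side, at level $h_0$. Apply Lemma 7 with $R=4$. Extend $s$ along lines, so that $(s,h)=(s,\phi)$ are orthogonal coordinates on $(0,s_0]\times[h_0,\phi(e))$. With $\rho=|\nabla s|/|\nabla\phi|$, the energy density of $E_K$ is
$$\big(K\rho^{-1}f_h^2+K^{-1}\rho f_s^2\big)\,ds\,dh.$$

The field $\rho\nabla\phi$ is $\nabla s$ rotated by a right angle, so it is divergence free. Along the flow, therefore, $\frac d{dt}\log\rho=-\Delta\phi=\mu\phi$. Integrating by parts,
$$\log\rho(s,h)=\log\rho(s,h_0)+\mu\Big(hT(s,h)-\int_{h_0}^hT(s,h')\,dh'\Big).$$
By Lemma 7, $\rho(s,h)\asymp\rho(\eta,h)$ for $s\in[\eta,4\eta]$, uniformly in $h$ and in $\eta\le s_0/4$.

Put $z=K^{-1}\int_{h_0}^h\rho(\eta,h')\,dh'$. This variable is unbounded: since $\mu\phi(e)=a_1+a_2$, near $e$ we have $\rho\,dh=\rho|\nabla\phi|^2dt\asymp e^{(a_2-a_1)t}dt$. The energy of the lines with $s\in[\eta,4\eta]$ is thus uniformly comparable to $\iint(f_s^2+f_z^2)$ over a half-strip. The scale-invariant trace and Poincaré inequalities on a square give
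$$\frac1\eta\int_\eta^{4\eta}|f(\Sigma(s))-\bar f_\eta|^2ds\le C,$$
where $\bar f_\eta$ is the mean over this interval.

The intervals for $\eta$ and $\eta/2$ overlap, so $|\bar f_\eta-\bar f_{\eta/2}|\le C$. Also $|\bar f_{s_0/4}|\le C$ by (6). Summing over dyadic intervals gives, for small $\eta$,
$$\int_0^\eta f(\Sigma(s))^2ds\le C\eta\log^2(1/\eta)\le C\eta^{1/2}.$$
Now apply (6). ∎

**Lemma 9 (Compactness and lower bound).** *Let $K\to\infty$ along a sequence, with $\|f_K\|\le1$ and $E_K(f_K)$ bounded. Then a subsequence converges in $L^2(\mathcal M)$. Along any convergent subsequence, the limit $u$ lies in $\mathcal H$ and $\mathcal E(u)\le\liminf E_K(f_K)$.*

*Proof.* **Convergence in fans.** Fix a fan $A$ and a compact interval $J\subset I_A$, taking $J=I_A$ if it is a circle. Let $F_K(c,z)$ be $f_K$ in the coordinates (2) on a tip. Its Dirichlet energy is bounded, and its trace at $z=0$ is bounded in $L^2(J)$ by (6). So $F_K$ is bounded in $H^1(J\times(0,Z))$ for each $Z$, and the traces are precompact in $L^2(J)$. By (6) and a diagonal argument, a subsequence of $f_K$ converges in $L^2$ on compact subsets of every fan to an invariant function $u$.

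**No mass is lost.** By Lemma 8, only the critical points remain. In a linear chart at one of them, direct time so that the flow $\Lambda_t$ does not decrease area. Let $P$ be the part in $\mathcal M$ of a small square centered at the origin. Let $P_j$ be the set of points that leave $P$ at a time in $[j,j+1)$. Since the Jacobian of $\Lambda_t$ is at least one,
$$\|f_K-f_K\circ\Lambda_j\|_{L^2(P_j)}\le Cj\|Vf_K\|\le CjK^{-1/2}.$$

At an extremum the Jacobian grows exponentially. At a saddle, $\Lambda_jP_j$ is exponentially close to fixed compact pieces of separatrices, and Lemma 8 applies. In both cases there is $\delta>0$ such that, for $j\ge1$,
$$\int_{P_j}f_K^2\le Cj^2\big(e^{-\delta j}+K^{-1}\big).$$

For large $C'$, the points staying in $P$ longer than $C'\log K$ have area at most $CK^{-4}$. Sobolev's inequality gives $\|f_K\|_{L^4}^2\le CK$, so these points carry mass at most $C/K$. Hence the points staying for time at least $j_0$ carry mass at most
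$$C\sum_{j\ge j_0}j^2e^{-\delta j}+C(\log K)^3/K.$$
These points form a neighborhood of the critical point. Letting $K\to\infty$ and then $j_0\to\infty$ proves convergence in $L^2(\mathcal M)$.

**Lower bound.** By (6), the traces of $F_K$ converge to $u_A$. So any weak limit of $F_K$ extends $u_A$ to $J\times(0,\infty)$. Small tips of distinct fans are disjoint. Using (2) and letting $r_0\to0$ gives
$$\sum_A\mathcal D_{J_A}(u_A)\le\liminf E_K(f_K)$$
for any choice of compact intervals $J_A$. As $J_A$ increases to $I_A$, the minimizing extensions have a local weak limit along a subsequence. Therefore $\mathcal D_{I_A}(u_A)\le\sup_J\mathcal D_J(u_A)$, which gives the claim. ∎

### A.3 The upper bound

Call the components of the complement of the skeleton *cells*. There are finitely many. Each is an open interval of lines, or a circle of lines if the skeleton contains no line. A cell lies in one fan of a minimum and one fan of a maximum, and its two labels are related by a $C^1$ diffeomorphism. Let $\mathcal C\subset\mathcal H$ consist of the functions that, on each cell, are $C^1$ and compactly supported in the label.

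**Lemma 10 (The skeleton has zero capacity).** *If $u\in\mathcal H$ and $\mathcal E(u)<\infty$, there are $u_n\in\mathcal C$ with $\|u_n-u\|^2+\mathcal E(u_n-u)\to0$.*

*Proof.* We first build cutoffs. Give a line $L$ that is a separatrix at $p$ the weight $w_L=1/(t_p\,\alpha(L,p))$. This is well defined by (A2). Give the remaining boundary lines weight one. For a line near $L$, let $s_L$ be its distance from $L$ along a fixed level arc, and put $\xi_L=\log(1/s_L)$.

Each end of a cell runs along a chain of skeleton lines joined at saddles. Let $L,L'$ be consecutive at a saddle $p$. In a linear chart, the map $s_L\mapsto s_{L'}$ is the power with exponent $\alpha(L',p)/\alpha(L,p)$, composed with $C^1$ diffeomorphisms. Hence
$$w_{L'}\xi_{L'}=w_L\xi_L+O(1),$$
and $d\xi_{L'}/d\xi_L$ is bounded above and below.

Near each cell end, set $\tau=w_L\xi_L$ for one line $L$ of its chain. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $n$, let $\chi_n=\chi(\tau/n)$ near the cell ends and $\chi_n=1$ elsewhere.

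We extend $\chi_n$ to $I_A\times(0,\infty)$ for each fan $A$. The cell ends occur at finitely many labels $c_*$, where $\pm\infty$ count as one label. Use logarithmic polar coordinates $(\xi,\vartheta)$ about $(c_*,0)$, after an inversion if $c_*=\infty$, with $\xi\to\infty$ at that point.

At a finite label with skeleton line $L$, we have $|c-c_*|\asymp s_L$. At infinity, $|c|\asymp s_L^{-\kappa}$, and the fast separatrices of an extremum have equal weights. So on each side of $c_*$, the function $\tau$ has bounded derivative in $\xi$ and equals $k\xi+O(1)$, *with the same $k>0$ on both sides*.

Interpolate the two boundary values of $\chi_n$ linearly in $\vartheta$. If there is only one side, extend independently of $\vartheta$. Use the value $1$ away from these points. The resulting extension $X_n$ has gradient $O(1/n)$ on a set of area $O(n)$ in the coordinates $(\xi,\vartheta)$, and gradient zero elsewhere. By conformal invariance, $\iint|\nabla X_n|^2=O(1/n)$. Also $0\le X_n\le1$, and $X_n\to1$ pointwise.

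Now take $u$ with finite energy. By truncating $u$ and its minimizing extensions $U$, we may assume they are bounded. Then $\nabla(UX_n)\to\nabla U$ in $L^2$, so $u\chi_n\to u$ in norm and in energy. On each cell, $u\chi_n$ is a bounded, compactly supported $H^{1/2}$ function of the label. Mollify it in one label. By (3), convergence in $H^{1/2}$ on compact intervals is preserved by a $C^1$ change of label, so the mollifications converge in $\mathcal E$ as well as in norm. ∎

**Lemma 11 (Recovery).** *Let $W\subset\mathcal C$ be finite-dimensional and let $\gamma>0$. There are linear maps $R_K:W\to H^1(\mathcal M)$ such that $R_Ku\to u$ in $L^2$ and, for all large $K$, $E_K(R_Ku)\le\mathcal E(u)+\gamma\|u\|^2$ on $W$.*

*Proof.* For each basis element of $W$ and each fan, take the minimizing extension, which is bounded. Multiply it by a cutoff of small energy that equals one on the support of the trace. The cutoff is logarithmic in a half-plane or quadrant, and linear in a half-strip or half-cylinder. After smoothing, we obtain a Lipschitz extension $U$ with bounded support and the same trace, as close to the minimizer in energy as we wish. Extend these choices linearly.

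In each fan choose a bounded interval $J$ outside which all these extensions vanish, and then choose $r_0$ small. Let $R_Ku=U(c,z)$ on each tip and $R_Ku=u$ elsewhere. This function is continuous across the edges of the tips and vanishes near every critical point, so it is Lipschitz.

Outside the tips, $Vu=0$ and $\nabla u$ is bounded, so that region contributes $O(1/K)$ to $E_K$. The tips contribute the energies of the extensions, up to the error in (2). Finally, $z\to0$ at each fixed point as $K\to\infty$, so $R_Ku\to u$ by dominated convergence. ∎

### A.4 Spectral convergence

*Proof of Theorem 2.* The form $\mathcal E$ is finite on $\mathcal C$, which is dense in $\mathcal H$. It is lower semicontinuous by (3) and Fatou's lemma, hence closed.

Let $u_n$ be bounded in norm and energy. Lemmas 10 and 11 give $K_n\to\infty$ and $f_n$ with $\|f_n-u_n\|\to0$ and $E_{K_n}(f_n)$ bounded. By Lemma 9, $u_n$ has a convergent subsequence. So the spectrum is discrete.

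Approximate the first $k+1$ eigenfunctions of $\mathcal E$ using Lemma 10, and apply Lemma 11 to the span of the approximations. The min–max principle gives $\limsup\nu_k/K\le\sigma_k$.

By this bound and Lemma 9, the eigenfunctions of $Q_\lambda$ converge along a subsequence to orthonormal functions $u_0,u_1,\dots$. Every unit vector $u$ in the span of $u_0,\dots,u_k$ satisfies $\mathcal E(u)\le\liminf\nu_k/K$. The min–max principle now gives $\sigma_k\le\liminf\nu_k/K$. Since $K\sim\sqrt\lambda$, the eigenvalues converge as claimed. The $u_k$ are orthonormal with $\mathcal E(u_k)\le\sigma_k$, so by induction they are eigenfunctions. ∎

*Proof of Corollary 3.* We have $\mathcal E(u)=0$ exactly when $u$ is constant on every fan. Fans are open and connected, and their union is the interior of $\mathcal M$ without the connections and critical points. So the kernel consists of the functions constant on each of the $N$ components. This gives the statement about $\sigma_k$ and the case $N\ge2$.

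Let $N=1$, and suppose the essential range of a limit has a gap. Truncation gives a nonconstant two-valued function of finite energy. But a two-valued $H^{1/2}$ function on an interval is constant [6]. The truncation therefore lies in the kernel, a contradiction. ∎

### A.5 The unscaled gradient

*Proof of Theorem 4.* Write $X=\nabla\phi$ and $\theta=(\kappa-1)/(2\kappa)$. Define $\theta'<\theta$ in the same way from $\kappa'$. At each extremum, scale time so that the slow rate is one, and let $\Lambda_t$ be the contracting linear flow.

**The eigenvalue is $o(\lambda^\theta)$.** Let $w$ be a smooth bump equal to one near zero. Take the invariant function equal to $w(c/R)$ on one fan of $e$ and to zero on the other. Cut it off near $e$ over $r_*\le r\le2r_*$, where $r_*^{2\kappa}=1/(\lambda R^2)$. In the tip $|X|\le Cr$, so the cost there is at most
$$C\big(R^{-1}r_*^{1-\kappa}+Rr_*^{\kappa-1}+\lambda Rr_*^{\kappa+1}\big)\le CR^{-1/\kappa}\lambda^\theta+o(1),$$
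with $C$ independent of $R$.

Near $e'$, multiply by $\zeta\circ\Lambda_{-T}$, where $\zeta$ is a fixed cutoff vanishing near $e'$ and $e^{2\kappa'T}=\lambda$. By (5), the cost is at most
$$C_R\big(Te^{(\kappa'-1)T}+\lambda e^{-(1+\kappa')T}\big)\le C_R\lambda^{\theta'}\log\lambda.$$
The rest of $\mathcal M$ costs at most $C_R$. Let $\lambda\to\infty$ and then $R\to\infty$. The variance tends to that of the indicator of a fan, which is positive. Hence $\nu_1=o(\lambda^\theta)$.

**Convergence.** For $f=\psi_\lambda$ we now have $\|\nabla f\|^2=o(\lambda^\theta)$ and $\|Xf\|^2=o(\lambda^{\theta-1})$. Let $P$ be the part in $\mathcal M$ of a small square at $e$. Put $F=f\circ\Lambda_T$, now with $e^{2\kappa T}=\lambda$. Changing variables gives
$$\|F-f\|_{L^2(P)}^2+\|XF\|_{L^2(P)}^2\le Ce^{(1+\kappa)T}\|Xf\|^2\to0,$$
$$\|F_y\|_{L^2(P)}^2\le Ce^{(1-\kappa)T}\|\nabla f\|^2\to0.$$
Since $X$ is a multiple of $x\partial_x+\kappa y\partial_y$, also $xF_x\to0$ in $L^2(P)$.

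On each half $\pm x>0$ of $P$, apply Poincaré's inequality in $y$ and Hardy's inequality $\int_0^\delta|g-g(\delta)|^2\le4\int_0^\delta x^2g'^2$ in $x$. The variance of $F$ on each half tends to zero. So a subsequence of $f$ converges on $P$ to a function $u$ that is constant on each fan. Since $Xf\to0$, the convergence holds on every compact set avoiding $e'$.

Let $v=f-u$. The field $X$ is tangent to the boundaries of the fans, so
$$\int(\operatorname{div}X)\,v^2=-2\int v\,Xf\to0.$$
Because $\operatorname{div}X(e')\ne0$, no mass of $v$ remains at $e'$. Thus $f\to u$ in $L^2(\mathcal M)$. The mean and norm determine $u$ up to sign. ∎

### A.6 Trimming

*Proof of Theorem 6.* Let there be $k$ holes. As $h$ rises from $h_-$ to $h_+$, the Euler characteristic of $\{h_-\le\phi\le h\}$ goes from $1$ to $1-k$. It drops by one at each interior saddle, and at each boundary saddle that is a local maximum along the boundary. Other boundary saddles leave it unchanged.

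The highest point of each hole is such a local maximum, and these $k$ points account for the whole drop. Apply the same count to $-\phi$. It follows that the only critical points in $\mathcal M'$ are the lowest and highest point of each hole.

Let $s\in[0,\ell]$ be arclength on the bottom arc, and extend it along lines. One line arrives at the lowest point of the $i$th hole. Give its label $s_i$ to the boundary of that hole and to the line leaving the highest point. As the level rises, a level arc splits at the lowest point, and the two new endpoints rejoin at the highest point. The linear charts show that $s$ is continuous at these saddles and along their separatrices.

So $(\phi,s)$ is a continuous bijection from the interior of $\mathcal M'$ onto a slit open rectangle. It is a homeomorphism by invariance of domain. Off the lines labelled $s_i$, it is a smooth orthogonal chart.

Every feasible function has the form $w(s)$, with $w\in H^1(0,\ell)$, as one sees in a collar of the bottom arc. Moreover,
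$$\int|\nabla w(s)|^2=\int_0^\ell p\,w'^2,\qquad\int w(s)^2=\int_0^\ell q\,w^2,$$
where $p,q$ are smooth and positive off the $s_i$, $p$ is bounded below, and $q$ is integrable. Conversely, let $w\in H^1(0,\ell)$ with $\int p\,w'^2<\infty$. Then $w(s)$ is continuous and has finite energy off finitely many smooth curves, so it is feasible. Nonconstant feasible functions therefore exist, and a minimizer exists by Rellich's theorem.

Replacing $w$ by $\int_0^s|w'|$ preserves the energy. It strictly increases the variance unless $w$ is monotone. So a minimizer is monotone, say nondecreasing. Varying $w'$ away from the $s_i$ gives, with $\nu>0$ the minimum value,
$$p(s)\,w'(s)=\nu\int_s^\ell q\,w.$$
The right side is positive for $0<s<\ell$, because $w$ is monotone, nonconstant and of mean zero. Hence $w$ is strictly increasing, and is smooth with positive derivative off the $s_i$.

If the eigenspace had dimension two or more, it would contain a nonzero function with $w(0)=w(\ell)$, which is impossible. So $\psi=w(s)$ is unique up to sign, and $(\phi,\psi)$ has the stated properties. Monotone convergence gives $\psi_\lambda\to\psi$, up to sign, for either scaling. ∎
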